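\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\upd}{\mathtt{upd}}
\newcommand{\run}{\mathtt{run}}

\title{Derandomizing an Open Book Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open book (or white-box robust) player reads an $N$-bit stream chosen by a computationally unbounded opponent who sees her memory and all her past coins. Magen and Naor proved that in the mirror game such a player needs linear memory, as a deterministic player does. They asked when deterministic lower bounds carry over in this way. We answer the question, up to a logarithmic factor, for games whose goal is to estimate a function of the stream. The model is non-uniform and charges only for memory.

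If an open book player with $m\ge\log N$ bits $\alpha$-approximates a function with error probability at most $1/10$, then a deterministic player $\alpha^3$-approximates it with $O(m\sqrt N)$ bits.

Both losses are necessary. Fix constants $\epsilon>0$ and $\gamma>1$. For every $m$ between $100\log N$ and a small constant times $\sqrt N$, there is a function that an open book player $(1+\epsilon)$-approximates with $m$ bits, while a deterministic $\gamma$-approximation needs $\Omega(m\sqrt N/\log N)$ bits. In particular, the two players can be as far apart as $O(\log N)$ and $\Omega(\sqrt N)$. For every $\alpha>1$ there is also a function that $O(\log N)$ open book bits $\alpha$-approximate, while any deterministic ratio below $\alpha^3$ needs $\Omega(N/\log N)$ bits.
\end{abstract}

\section{Introduction}

In the mirror game Alice and Bob alternately name numbers from $\{1,\ldots,2n\}$, and whoever repeats a number loses. Garg and Schneider~\cite{GS} showed that a deterministic Alice needs $\Omega(n)$ bits of memory to avoid losing. Given a long secret random string, polylogarithmically many bits suffice~\cite{Feige}. Magen and Naor~\cite{MN} studied an \emph{open book} Alice, who may toss coins but hides nothing from Bob once they are tossed. They proved that she too needs linear memory.

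Their proof is tailored to the mirror game, and they asked for the general principle: when does the absence of a deterministic low memory strategy rule out an open book one? The question is also a basic one about streaming, where the same model was introduced independently by Ajtai et al.~\cite{ABJ} under the name \emph{white-box}. Deterministic lower bounds are often easy to prove, and one would like to reuse them.

Ajtai et al.\ showed how to do so when the lower bound comes from two-party one-way communication. This gives hardness of approximation up to particular constant factors, a limitation discussed by Woodruff and Zhou~\cite{WZ}. Efremenko, Kol, Saxena and Zhang~\cite{EKSZ} derandomized white-box protocols with any number of parties that compute a total function exactly. They showed that this fails for partial functions and for approximation, and proved their lower bound for frequency moments directly.\footnote{The account of~\cite{EKSZ} is from memory. No proof in this paper depends on it.}

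What about the power of public coins? Random sampling survives an adversary who sees the sample~\cite{BY}. Approximate counting takes $O(\log\log N)$ open book bits and $\Omega(\log N)$ deterministic bits, and heavy hitters allow a similar saving~\cite{ABJ}. Large gaps arise against computationally bounded adversaries~\cite{ABJ}. They also arise for search problems in which almost every answer is correct, such as finding a missing item in a huge universe~\cite{Sto}. For estimating a function against an unbounded adversary, we know of no earlier general simulation and of no earlier gap that is polynomial in the stream length.

\subsection*{What Open Book Coins Are Worth}

We consider games in which Bob supplies a stream of $N$ bits and Alice must approximate a positive function $f$ of what she has read. The function is arbitrary, and may depend on the order of the stream. Strategies are non-uniform, only memory is charged, and Bob is computationally unbounded. We prove three results.

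\begin{enumerate}
\item \textbf{Derandomization.} Suppose that an open book Alice with $m\ge\log N$ bits achieves ratio $\alpha$ with error probability at most $1/10$. Then a deterministic Alice achieves ratio $\alpha^3$ with $O(m\sqrt N)$ bits. If the stream is split among $T$ parties who speak in turn, then messages of $O(Tm^2)$ bits suffice (Corollary~\ref{cor-main}). The ratio does not deteriorate with the number of parties.

\item \textbf{The factor $\sqrt N$ is necessary.} For $m$ from $100\log N$ up to order $\sqrt N$, the memory bound is tight up to a factor $O(\log N)$. This holds even if the open book Alice must achieve a constant ratio close to $1$ and the deterministic Alice may use any constant ratio (Theorem~\ref{thm-sqrt}).

\item \textbf{The cube is necessary.} An open book Alice may achieve ratio $\alpha$ with $O(\log N)$ bits while every deterministic ratio below $\alpha^3$ requires $\Omega(N/\log N)$ bits (Theorem~\ref{thm-cube}).
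\end{enumerate}

Thus a linear deterministic lower bound for ratio $\alpha^3$ always gives an open book lower bound of $\Omega(\sqrt N)$ for ratio $\alpha$. On the other hand, some functions need $\Omega(N/\log N)$ deterministic bits and only $O(\sqrt N)$ open book bits.

The first result is a case of Theorem~\ref{thm-derand}, which applies to every task in which the correct answers are determined by Bob's stream. It does not cover the mirror game itself, where Alice's own moves change the position.

\paragraph{Outline of the deterministic strategy:}
As in the two-party argument of~\cite{ABJ}, we measure a memory state by Bob's best chance of making Alice err from it. That quantity depends on the stream so far, which a deterministic Alice has forgotten. So we compare states with each other instead: two states are close if both are safe for some common stream. The deterministic Alice runs a team of copies of the open book Alice. After each block of the stream she picks their coins so that the team stays close to an honest run. She does not know the memory of that run, but there are only $2^m$ possibilities, and guarding against all of them costs just $m+1$ units of potential per block.

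\paragraph{Outline of the separation:}
The stream describes a chain of pointers, and each pointer is announced only after the table that it points into has gone by. The goal is to estimate the longest valid stretch of the chain. An open book Alice guesses the next pointer. Bob sees the guess, but he can dodge it only by breaking the chain. After one correct guess she follows the chain for as long as it stays valid. Against a deterministic Alice, Bob knows all the guesses in advance and routes the chain around them.

\section{Combinatorial Preliminaries}

Logarithms are to base $2$, except for $\ln$.

\subsection{Shattering}

A family $\mathcal X\subseteq\{0,1\}^u$ \emph{shatters} a set of positions if every assignment to those positions occurs in some member of $\mathcal X$.

\begin{theorem}[Sauer~\cite{Sauer}, Shelah~\cite{Shelah}]\label{thm-sauer}
If $\mathcal X\subseteq\{0,1\}^u$ and $|\mathcal X|>\sum_{j<v}\binom uj$, then $\mathcal X$ shatters a set of $v$ positions.
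\end{theorem}

\begin{corollary}\label{cor-tables}
Let $\mathcal X$ be a family of tables, each with $n$ cells of $B=16d$ bits. If $|\mathcal X|\ge 2^{0.9nB}$, then one can choose at least $n/8$ cells, and $2d$ positions in each, so that $\mathcal X$ shatters the set of all chosen positions.
\end{corollary}

\begin{proof}
Put $u=nB$. The binary entropy of $1/4$ is below $0.82$, so $\sum_{j\le u/4}\binom uj\le 2^{0.82u}$. By Theorem~\ref{thm-sauer}, $\mathcal X$ shatters a set of $u/4$ positions. Cells with fewer than $B/8=2d$ of these positions account for at most $u/8$ of them. The other cells account for at least $u/8$, so there are at least $n/8$ such cells.
\end{proof}

\subsection{Short lists of coins}

The next claim is the sampling argument behind Newman's theorem~\cite{Newman}.

\begin{claim}\label{claim-list}
Given at most $2^u$ subsets of a finite set $C$, each containing at least half of $C$, there is a list of $u+1$ elements of $C$ that meets all of them.
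\end{claim}

\begin{proof}
A list of $u+1$ independent uniform elements misses some subset with probability at most $2^u\cdot2^{-(u+1)}<1$.
\end{proof}

\section{Introduction to the Estimation Game}

\subsection{Strategies and memory}

The game has $T$ turns. In each turn Bob supplies a symbol of $\Sigma=\{0,1\}^b$, so the stream has $N=Tb\ge2$ bits. A \emph{task} assigns to each prefix $x\in\Sigma^t$, $1\le t\le T$, a nonempty set $R(x)$ of correct answers. If an answer is needed only at the end, let every answer be correct for the proper prefixes.

An open book Alice has $m\ge1$ bits of memory, with fixed initial contents $w_0$. Turn $t$ consists of three steps.
\begin{enumerate}
\item Bob chooses $x_t$, knowing Alice's strategy and everything that has happened so far.
\item Alice draws fresh coins $r_t$, uniform in a fixed finite set, and updates her memory to $w_t=\upd_t(w_{t-1},x_t,r_1,\ldots,r_t)$.
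\item Alice answers $\out_t(w_t,r_1,\ldots,r_t)$.
\end{enumerate}
Her \emph{error} is the maximum, over Bob's strategies, of the probability that some answer is incorrect. A deterministic Alice has no coins and must always be correct.

The functions $\upd_t$ and $\out_t$ are arbitrary. Only the memory kept between turns is counted, so the game is also a one-way protocol among $T$ parties with $m$-bit messages. As in~\cite{MN}, Alice may reread her old coins for free. The open book strategies of Section~\ref{sec-lower} never do so, and all our results therefore hold with or without this privilege.

\begin{definition}
Let $f$ assign a positive real to each prefix, and let $\alpha\ge1$. The task of \emph{$\alpha$-approximating} $f$ has $R(x)=[f(x)/\alpha,\ \alpha f(x)]$.
\end{definition}

\subsection{Neighboring prefixes}

\begin{definition}
Two prefixes $x,x'$ of equal length are \emph{neighbors} if $R(x)\cap R(x')\ne\emptyset$. The \emph{distance} between two prefixes is their distance in the resulting graph.
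\end{definition}

A deterministic Alice who solves the task can give two prefixes the same memory only if they are neighbors. We will show that an open book strategy yields a deterministic one that confuses only prefixes at distance at most three.

\section{A Deterministic Strategy from an Open Book One}\label{sec-upper}

Throughout this section, fix a task and an open book Alice with $m$ bits of memory and error at most $1/10$.

A \emph{configuration} at time $t$ is any pair $s=(\rho,w)$, where $\rho=(r_1,\ldots,r_t)$ and $w\in\{0,1\}^m$. Write $\out(s)$ for its answer and $s_0$ for the initial configuration. For a string $a$, let $s\cdot a$ be the random configuration reached from $s$ by reading $a$ with fresh coins. Different runs always use independent coins. Let $P_x$ be the distribution of $s_0\cdot x$. Under $P_x$ the coins $\rho$ are uniform, whatever $x$ is.

\subsection{Comparing Two Configurations}

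Let $x$ be a prefix and $s$ a configuration at time $|x|$. We do not require that $x$ can lead to $s$. Continue the game with $x$ as the stream so far and $s$ as Alice's configuration. Let $V(x,s)$ be the maximum, over Bob's strategies, of the probability that the current answer or a later one is incorrect. For two configurations at the same time $t$, define
\[
W(s,s')=\min_{u\in\Sigma^t}\big(V(u,s)+V(u,s')\big).
\]

\begin{claim}\label{claim-W}
The function $W$ has the following properties.
\begin{enumerate}
\item $W(s_0,s_0)\le1/5$.
\item $\E\,W(s\cdot a,s'\cdot a)\le W(s,s')$ for every string $a$ of length at most $T-t$.
\item If $t\ge1$ and $W(s,s')<1$, then $\out(s)$ and $\out(s')$ are both correct for some $u\in\Sigma^t$.
\end{enumerate}
\end{claim}

\begin{proof}
The first property is the bound on Alice's error.

For the second, let $u$ attain the minimum. Bob may play $a$ and then continue optimally, so $\E\,V(ua,s\cdot a)\le V(u,s)$, and likewise for $s'$. Now use
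\[
W(s\cdot a,s'\cdot a)\le V(ua,s\cdot a)+V(ua,s'\cdot a).
\]

For the third, note that $V(u,s)=1$ whenever $\out(s)\notin R(u)$.
\end{proof}

\subsection{Choosing the Coins for One Block}

A \emph{team} is a tuple $\sigma=(s_1,\ldots,s_K)$ of configurations at the same time. Its potential with respect to a configuration $s$, and with respect to a prefix $x$, is
\[
\Phi(s,\sigma)=\sum_{j=1}^K\log\big(1+W(s,s_j)\big),
\qquad
\Phi(x,\sigma)=\E_{s\sim P_x}\Phi(s,\sigma).
\]
We control it in the manner of a pessimistic estimator~\cite{Raghavan}. Suppose that all members of the team read a string $a$. Let $c$ be the tuple of the coins that they use, and let $\sigma_c$ be the resulting team.

\begin{definition}
Let $\sigma$ be a team at time $t$. The coins $c$ are \emph{good} for $(\sigma,a)$ if
\[
\Phi(xa,\sigma_c)\le\Phi(x,\sigma)+m+1\qquad\text{for every }x\in\Sigma^t.
\]
\end{definition}

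Goodness does not depend on the actual prefix, so Alice can test it after the prefix is forgotten. The permitted increase also does not depend on the size of the team.

\begin{claim}\label{claim-good}
For every $(\sigma,a)$, at least half of all choices of $c$ are good.
\end{claim}

\begin{proof}
For a configuration $s'$ at time $t+|a|$, put
\[
\Psi(s')=\sum_{j=1}^K\log\big(1+\E\,W(s',s_j\cdot a)\big).
\]
The members use independent coins, so $\E_c\,2^{\Phi(s',\sigma_c)}=2^{\Psi(s')}$ for each fixed $s'$. Define
\[
Z(c)=\E_\rho\sum_{w\in\{0,1\}^m}2^{\Phi((\rho,w),\sigma_c)-\Psi((\rho,w))},
\]
where $\rho$ is a uniform sequence of coins for $t+|a|$ turns. Then $\E_cZ(c)=2^m$. By Markov's inequality, at least half of all $c$ satisfy $Z(c)\le2^{m+1}$. We show that every such $c$ is good.

Fix $x\in\Sigma^t$. Under $P_{xa}$ the coins $\rho$ are uniform, and the memory is one of the values $w$ in the sum. Hence
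\[
\E_{s'\sim P_{xa}}2^{\Phi(s',\sigma_c)-\Psi(s')}\le Z(c)\le2^{m+1}.
\]
By Jensen's inequality,
\begin{equation}\label{eq-one}
\Phi(xa,\sigma_c)\le\E_{s'\sim P_{xa}}\Psi(s')+m+1.
\end{equation}
For each configuration $s$ at time $t$, concavity of the logarithm and Claim~\ref{claim-W}(2) give
\begin{equation}\label{eq-two}
\E\,\Psi(s\cdot a)\le\sum_{j=1}^K\log\big(1+\E\,W(s\cdot a,s_j\cdot a)\big)\le\Phi(s,\sigma).
\end{equation}
If $s\sim P_x$, then $s\cdot a\sim P_{xa}$. Averaging~\eqref{eq-two} over $s\sim P_x$ and substituting in~\eqref{eq-one} proves the claim.
\end{proof}

\subsection{Alice Confuses Only Nearby Prefixes}

Fix $1\le k\le T$ and cut the stream into blocks of $\lceil T/k\rceil$ symbols. There are at most $k$ complete blocks. Set $K=10k(m+1)$.

The coins of the team may be too long to store, so we take them from short lists. Fix a block and the coins that the team used in all earlier blocks. There are at most $2^{Km+N}$ possibilities for the members' memories together with the contents of the block. By Claims~\ref{claim-good} and~\ref{claim-list}, some list of $Km+N+1$ coin tuples contains a good one for every possibility. Fix such a list for every block and every history of coins. By induction, the indices chosen from these lists determine all the coins of the team.

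\begin{tcolorbox}
\textbf{The deterministic strategy}
\begin{enumerate}
\item Start with a team $\sigma$ of $K$ copies of $s_0$.
\item Keep the symbols of the current, incomplete block in a buffer.
\item When a block $a$ is complete, take the first $c$ on the current list that is good for $(\sigma,a)$. Replace $\sigma$ by $\sigma_c$, record the index of $c$, and empty the buffer.
\end{enumerate}
The memory holds the buffer, the $K$ memories of the members, and the recorded indices.
\end{tcolorbox}

\begin{theorem}\label{thm-derand}
Suppose that an open book Alice solves a task with $m$ bits of memory and error at most $1/10$. For every $1\le k\le T$ there is a deterministic memory update rule that uses
\[
\big(\lceil T/k\rceil-1\big)\,b+O(km^2+k\log N)
\]
bits, such that any two prefixes of equal length that lead to the same memory are at distance at most $3$.
\end{theorem}

\begin{proof}
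The buffer takes $(\lceil T/k\rceil-1)b$ bits and the members' memories take $Km=O(km^2)$ bits. The indices take $k\lceil\log(Km+N+1)\rceil=O(k\log N+k\log m)$ bits.

Let $x=x^\circ a$ be a nonempty prefix, where $x^\circ$ consists of the complete blocks and $a$ is in the buffer. Let $\sigma=(s_1,\ldots,s_K)$ be the current team. By Claim~\ref{claim-W}(1), the initial potential is at most $K\log(6/5)$. Each block adds at most $m+1$, so
\[
\Phi(x^\circ,\sigma)\le K\log(6/5)+k(m+1)\le0.37K.
\]
Let $Q$ be the distribution of $s_j\cdot a$ for a uniform $j$. It is determined by the deterministic memory and the turn number. Take $s\sim P_x$ and $s'\sim Q$ independently. By concavity and Claim~\ref{claim-W}(2),
\[
\E\log\big(1+W(s,s')\big)\le\Phi(x^\circ,\sigma)/K\le0.37.
\]
Therefore $\Pr[W(s,s')\ge1]\le0.37$. Also $\Pr[\out(s)\notin R(x)]\le0.1$, because Bob could play the fixed string $x$.

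Call an answer \emph{near} $x$ if it is correct for some neighbor of $x$. Suppose that $W(s,s')<1$ and $\out(s)\in R(x)$. Claim~\ref{claim-W}(3) gives a prefix $u$ for which $\out(s)$ and $\out(s')$ are both correct. The first answer shows that $u$ is a neighbor of $x$, so the second is near $x$. Thus
\[
\Pr_{s'\sim Q}[\out(s')\text{ is near }x]\ge0.53.
\]

If $x'$ has the same length as $x$ and leads to the same memory, then it has the same $Q$. So some answer is near both $x$ and $x'$. This answer is correct for a neighbor $u$ of $x$ and for a neighbor $u'$ of $x'$. Hence $u$ and $u'$ are neighbors, and $x,u,u',x'$ is the required path.
\end{proof}

\begin{corollary}\label{cor-main}
Suppose that an open book Alice $\alpha$-approximates $f$ with $m\ge\log N$ bits and error at most $1/10$. Then a deterministic Alice $\alpha^3$-approximates $f$ with
\[
O\big(\min\{m\sqrt N,\ Tm^2\}\big)
\]
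bits. The same holds if both players are required to answer only at the end.
\end{corollary}

\begin{proof}
Consider a turn at which an answer is required. The values of $f$ on two neighbors differ by a factor of at most $\alpha^2$. By Theorem~\ref{thm-derand}, its values on the prefixes that lead to a given memory differ by a factor of at most $\alpha^6$. Alice answers with the geometric mean of the largest and the smallest of these values.

Taking $k=T$ gives $O(Tm^2)$ bits. This is $O(m\sqrt N)$ if $T\le\sqrt N/m$. If $1\le\sqrt N/m<T$, take $k=\lceil\sqrt N/m\rceil$, which gives $N/k+O(km^2)=O(m\sqrt N)$ bits. If $m>\sqrt N$, Alice stores the entire stream in $N\le m\sqrt N$ bits.
\end{proof}

\section{Both Losses Are Necessary}\label{sec-lower}

In this section Bob supplies one bit per turn, so $T=N$, and $N$ is sufficiently large. The deterministic lower bounds use only the final answer.

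\subsection{The Square Root Is Necessary}

A single chain of pointers already separates $O(\log N)$ bits from about $\sqrt N$ bits. To get the right dependence on $m$ we run $\ell$ chains, called \emph{lanes}, through the same tables. By the birthday paradox, $\ell$ guesses are then $\ell^2$ times as likely to hit a lane as one guess is to hit a single chain. Each lane points to two lanes of the next round, so one hit soon reveals all of them.

Let $\ell=2^h$ and $D\ge8$ be powers of two, and put
\[
n=D\ell^2,\qquad d=\log n,\qquad B=16d.
\]
Lanes are numbered modulo $\ell$. The stream has $k$ rounds, followed by padding that is ignored. Round $i$ has two parts, in this order.
\begin{itemize}
\item A \emph{table} $X_i$ of $n$ cells, each of $B$ bits.
\item An \emph{announcement} $Y_i$. For each lane $\lambda$ it gives an address $p_i[\lambda]$ of a cell ($d$ bits) and a set $J_i[\lambda]$ of positions within a cell (a mask of $B$ bits).
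\end{itemize}
A round has at most $32nd$ bits. We will choose the parameters so that $32ndk\le N$.

\begin{definition}
For $1\le i<k$, \emph{link} $i$ is \emph{valid} if the following conditions hold.
\begin{enumerate}
\item The $\ell$ addresses $p_{i+1}[\lambda]$ are distinct.
\item For every lane $\lambda$ we have $|J_i[\lambda]|=2d$, and the bits of the cell $X_i[p_i[\lambda]]$ in the positions $J_i[\lambda]$ spell the pair $(p_{i+1}[2\lambda],\,p_{i+1}[2\lambda+1])$.
\end{enumerate}
Let $\run(x)$ be the largest number of consecutive valid links that lie entirely within the prefix $x$.
\end{definition}

\begin{tcolorbox}
\textbf{The open book strategy for round $i$}
\begin{enumerate}
\item Alice has a set $A_i$ of at most $2\ell$ predicted addresses. Right after the last bit of $Y_{i-1}$ she draws a list $S_i$ of $\ell$ independent uniform addresses. In round $1$ both are empty.
\item While reading $X_i$, she stores the cells whose addresses are in $A_i$ or $S_i$.
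\item She reads $Y_i$. A lane $\lambda$ is \emph{held} in round $i$ if she has stored cell $p_i[\lambda]$. For each held lane with $|J_i[\lambda]|=2d$, she records the pair of addresses spelled by its cell. These addresses form $A_{i+1}$.
\item Link $i$ is \emph{certified} if it is valid and all lanes are held in round $i$. She checks this when $Y_{i+1}$ arrives, using the recorded pairs.
\end{enumerate}
She keeps track of $\run'$, the largest number of consecutive certified links so far.
\end{tcolorbox}

At any time Alice stores at most $3\ell$ cells with their addresses, one announcement, at most $\ell$ pairs with a flag for each lane, and two counters. This takes at most $71\ell d+2\lceil\log N\rceil\le100\ell\log N$ bits.

\begin{observation}\label{obs-spread}
If lane $\lambda$ is held in round $i$ and link $i$ is valid, then lanes $2\lambda$ and $2\lambda+1$ are held in round $i+1$. Hence, once some lane is held, all lanes are held after $h$ further consecutive valid links. They remain held for as long as the links are valid.
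\end{observation}

\begin{claim}\label{claim-lock}
Against every Bob, with probability at least $1-1/N$, at all times
\[
\run-2D\log N\ \le\ \run'\ \le\ \run.
\]
\end{claim}

\begin{proof}
Certified links are valid, so $\run'\le\run$.

Let $E_j$ be the event that link $j$ is valid and no lane is held in round $j+1$. Condition on the whole play up to the moment just before $S_{j+1}$ is drawn. This fixes $X_j$ and $Y_j$, and it determines which of $E_1,\ldots,E_{j-1}$ occurred.

Every lane has the form $2\lambda$ or $2\lambda+1$. So at most one tuple $p_{j+1}$ makes link $j$ valid, and that tuple is already determined and has $\ell$ distinct entries. The event $E_j$ requires $S_{j+1}$ to miss all of these entries. Whatever Bob does after seeing $S_{j+1}$, the conditional probability of $E_j$ is therefore at most
\[
(1-\ell/n)^\ell\le e^{-1/D}.
\]

Put $G=\lceil2D\ln N\rceil$. For each $i$, the probability that $E_i,\ldots,E_{i+G-1}$ all occur is at most $e^{-G/D}\le N^{-2}$. With probability at least $1-1/N$ this happens for no $i$. Assume so from now on.

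Suppose that links $i,\ldots,i+r-1$ are valid and $r>G+h$. Then some lane is held in one of the rounds $i+1,\ldots,i+G$. By Observation~\ref{obs-spread}, links $i+G+h,\ldots,i+r-1$ are certified. Thus $\run'\ge\run-(G+h)$. Finally, $G+h\le2D\log N$, since $D\ge8$ and $h\le\log N$.
\end{proof}

\begin{claim}\label{claim-blind}
For every deterministic Alice with at most $nB/10$ bits of memory, there are two streams that lead to the same final memory, one with $\run=k-1$ and one with $\run=0$.
\end{claim}

\begin{proof}
We construct families of tables $\mathcal X_i$, announcements $Y_i$ and memories $q_i$ by induction. Let $q_0$ be the initial memory.

Starting round $i$ from $q_{i-1}$, some family $\mathcal X_i$ of at least $2^{0.9nB}$ tables leads to a single memory. Apply Corollary~\ref{cor-tables} to $\mathcal X_i$. Since $n/8\ge\ell$, we can choose $Y_i$ to name $\ell$ distinct cells and $2d$ positions in each, with all the named positions jointly shattered by $\mathcal X_i$. Let $q_i$ be the memory after $Y_i$. It is the same for all $X_i\in\mathcal X_i$.

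All the announcements are now fixed, and every choice of tables $X_i\in\mathcal X_i$ leads to $q_k$. By shattering, for each $i<k$ some table in $\mathcal X_i$ spells exactly the addresses that $Y_{i+1}$ requires, and some other table does not. The first choice makes link $i$ valid and the second makes it invalid. Make the first choice for all $i$ in one stream and the second for all $i$ in the other, and pad both with zeros.
\end{proof}

\begin{theorem}\label{thm-sqrt}
Let $N$ be sufficiently large, $N^{-1/10}\le\epsilon\le1$ and $1\le\gamma\le N^{1/10}$. For every $m$ with
\[
100\log N\le m\le\sqrt{\epsilon N}/\gamma
\]
there is a function $f$ on binary streams of length $N$ such that:
\begin{enumerate}
\item An open book Alice $(1+\epsilon)$-approximates $f$ with $m$ bits and error at most $1/N$.
\item Every deterministic Alice who $\gamma$-approximates $f$ needs $\Omega\Big(\dfrac{m\sqrt{\epsilon N}}{\gamma\log N}\Big)$ bits.
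\end{enumerate}
\end{theorem}

\begin{proof}
Put $U=\sqrt{\epsilon N}/(12\gamma\log N)$. Let $\ell$ be the largest power of two with $100\ell\log N\le m$. The upper bound on $m$ gives $\ell\le U/8$. Let $D$ be the largest power of two with $D\ell\le U$, so that $D\ge8$. Set
\[
L=\frac{2D\log N}{\epsilon},\qquad k=\lceil\gamma^2L\rceil,\qquad f(x)=L+\run(x).
\]
We have $n\le U^2\le N$, so $d\le\log N$. The rounds fit in the stream, because
\[
32ndk\le32D\ell^2\log N\cdot2\gamma^2L=\frac{128\gamma^2(D\ell)^2\log^2N}{\epsilon}\le\frac{128}{144}N.
\]

The open book Alice answers $y=L+\run'$ and uses at most $100\ell\log N\le m$ bits. By Claim~\ref{claim-lock}, with probability at least $1-1/N$ all her answers satisfy $y\le f\le y+\epsilon L\le(1+\epsilon)y$.

The two streams of Claim~\ref{claim-blind} have values $L$ and $L+k-1>\gamma^2L$, so no answer $\gamma$-approximates both. A deterministic Alice therefore needs more than $nB/10=1.6\,(D\ell)\,\ell d$ bits. Here $D\ell>U/2$ and $\ell>m/(200\log N)$. Also $d\ge\log(U/2)=\Omega(\log N)$, since $U\ge N^{0.35}/(12\log N)$. The bound is thus $\Omega(mU)$.
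\end{proof}

For constant $\epsilon$ and $\gamma$, the two ends of the range give $O(\log N)$ against $\Omega(\sqrt N)$, and $O(\sqrt N)$ against $\Omega(N/\log N)$.

The same example shows that the bound $O(Tm^2)$ is nearly tight. Give each table and each announcement to a separate party. For constant $\epsilon$ and $\gamma$ there are $T=\Theta(D\log N)$ parties, and the proof of Claim~\ref{claim-blind} is unchanged. The deterministic lower bound becomes $\Omega(Tm^2/\log^2N)$.

\subsection{The Cube Is Necessary}

Let $n=2^d$ be the largest power of two with $6nd\le N$, so that $n=\Omega(N/\log N)$. The stream has the following parts, followed by padding that is ignored.
\begin{itemize}
\item For $j=1,\ldots,d$, a group of four $n$-bit strings $u_j,v_j,u'_j,v'_j$.
\item A table $z$ of $n$ signs $\pm1$, indexed by $\{0,1\}^d$.
\item A pointer $p\in\{0,1\}^d$.
\end{itemize}
The stream is \emph{honest} if for every $j$ we have $u'_j=u_j$ and $v'_j=v_j$, and $p_j=1$ exactly when $u_j=v_j$. On a full stream, let $f=\alpha^{3z_p}$ if the stream is honest and $f=\alpha^{z_p}$ otherwise. On proper prefixes let $f=1$.

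\begin{theorem}\label{thm-cube}
For every $\alpha>1$, an open book Alice $\alpha$-approximates this function $f$ with $O(\log N)$ bits and error at most $1/N$. For every $\beta<\alpha^3$, a deterministic Alice who $\beta$-approximates $f$ needs $\Omega(N/\log N)$ bits.
\end{theorem}

\begin{proof}
The open book Alice uses standard polynomial fingerprints. She views $n$-bit strings as polynomials of degree less than $n$ over a field of size $2^{\lceil2\log N\rceil}$. After $u_j$ and $v_j$ have gone by, she draws a uniform field element and evaluates $u'_j$ and $v'_j$ at it. She sets $g_j=1$ if the values agree and $g_j=0$ otherwise. From the table she stores only $z_g$. At the end she answers $\alpha^{2z_g}$ if $p=g$, and $1$ otherwise. Before the end she answers $1$. This takes $O(\log N)$ bits.

If $p=g$, her answer is within a factor $\alpha$ of both $\alpha^{z_p}$ and $\alpha^{3z_p}$. If $p\ne g$ and the stream is not honest, then the answer $1$ is correct. So she errs only on an honest stream with $g\ne p$. In that case, for some $j$ the field element is a root of the nonzero polynomial $u_j-v_j$. This polynomial is fixed before the element is drawn, so the error is at most $dn/N^2\le1/N$.

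Now consider a deterministic Alice with fewer than $n/4$ bits, and fix her memory at the start of group $j$. For each $u\in\{0,1\}^n$, feed her the group $u,u,u,u$ and record her memory after each of the four strings. There are fewer than $2^n$ possible records, so two strings $u\ne v$ have the same record. The group $u,v,u,v$ then has that record as well. Thus one honest group with $p_j=1$ and one with $p_j=0$ lead to the same memory.

By induction on $j$, there is a single memory that is reached, for every $p\in\{0,1\}^d$, by some sequence of groups that is honest for $p$. From this memory, two different tables $z,z'$ lead to the same memory. Choose $p$ with $z_p\ne z'_p$, and take the groups that are honest for $p$. Completing them with $z,p$ and with $z',p$ gives two honest streams with the same final memory. Their values are $\alpha^3$ and $\alpha^{-3}$, and no answer $\beta$-approximates both.
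\end{proof}

These two streams are at distance at least $3$ for the task of $\alpha$-approximating $f$. So the distance in Theorem~\ref{thm-derand} cannot be reduced to $2$.

\section{Further Work}

\noindent\textbf{The remaining logarithm:}
Corollary~\ref{cor-main} and Theorem~\ref{thm-sqrt} differ by a factor of $\log N$. We do not know which of them can be improved.

\medskip
\noindent\textbf{Order-invariant functions:}
The function in Theorem~\ref{thm-sqrt} relies on each pointer being announced after its table. Our separations therefore say nothing about functions of the multiset of symbols. How small can the overhead be made for all such functions?

\medskip
\noindent\textbf{Games in which Alice changes the position:}
In the mirror game the legal moves depend on Alice's earlier answers, so two copies of Alice need not face the same position. Is there a version of Theorem~\ref{thm-derand} for such games? It would need an additional hypothesis, as the missing item problem shows.

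\medskip
\noindent\textbf{Efficient simulation:}
The deterministic strategy consults the values $V(x,s)$ and fixed lists of coins, and we give no efficient way to compute either. This is harmless for transferring lower bounds. It remains open when an efficient open book algorithm yields an efficient deterministic one.

\end{document}
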